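# The emergence of two blocks in iterated correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replace a matrix by the Pearson correlations of its rows, and repeat. It has been observed since 1968 that the iterates approach a matrix with entries $\pm1$, and the CONCOR clustering algorithm rests on this observation. Proofs are available only near such a matrix, or for at most four rows. We prove that convergence holds with probability tending to one for large random matrices, including those with independent uniform or Gaussian entries. As in the analysis of self-attention by Geshkovski, Letrouit, Polyanskiy and Rigollet, we treat the rows as interacting particles and factor out the linear motion they share. The result follows from a deterministic criterion: almost every orbit with one *balanced* iterate splits into two blocks. We also relate the blocks to the top of the initial spectrum, and show that the number of iterations needed is unbounded in the dimension.

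# Part 1. Introduction and main results

## 1. Introduction

Blockmodeling, the grouping of the actors of a social network by their patterns of ties, was built on an experimental fact. McQuitty [McQ], and later Breiger, Boorman and Arabie [BBA], found that correlations of correlations eventually take only the values $+1$ and $-1$. The limit divides the rows of the data into two blocks. The procedure was named CONCOR, for *convergence of iterated correlations*. Half a century later, this convergence has not been established for typical data with more than four rows.

Let $A\in\mathbb R^{n\times p}$ with $n,p\ge3$. Let $C_0$ be the correlation matrix of its rows, that is, their Gram matrix after each has been centered and normalized. The iteration is
$$
C_{k+1}=F(C_k),\qquad F(C):=DCHCD, \tag{1.1}
$$
where $H=I_n-\frac1n\mathbf 1\mathbf 1^\top$ and $D$ is diagonal with $D_{ii}=\|HCe_i\|^{-1}$. The observed limits are the *sign matrices* $ss^\top$, with $s\in\{\pm1\}^n$ and $s\neq\pm\mathbf 1$.

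Write $C$ as the Gram matrix of unit vectors $x_1,\dots,x_n$, which we call *tokens*, and let $\Sigma$ be their empirical covariance. Then $(CHC)_{ij}=n\langle x_i,\Sigma x_j\rangle$, so (1.1) is the particle system
$$
x_i\longmapsto \frac{\Sigma^{1/2}x_i}{\|\Sigma^{1/2}x_i\|},\qquad i\in[n]. \tag{1.2}
$$
A sign matrix corresponds to two antipodal clusters of tokens.

Geshkovski, Letrouit, Polyanskiy and Rigollet [GLPR] studied a similar phenomenon for self-attention. They proved clustering of the tokens and, in dimension one, convergence of the attention matrix to a low-rank, essentially Boolean limit. Their idea is to remove the linear flow common to all tokens and then look for monotone geometric objects. The convex hull of the rescaled tokens shrinks, while distances between the original tokens grow, which leaves little room for exceptional behavior. We too remove the shared motion in (1.2), where the common linear map itself depends on the tokens.

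### 1.1. Contributions and plan of the paper

*(i)* In **Section 2** we attach to each iterate a finite set of sign patterns. If none of these patterns is too lopsided, we call the iterate balanced. From then on the sets are nested, and the orbit approaches matrices of a fixed rank $d$.

*(ii)* In **Section 3** we show that $d=1$ for almost every input with a balanced iterate. After the common linear motion is factored out, the dynamics expand volume exponentially, whereas the room available to orbits of rank $d\ge2$ grows polynomially.

*(iii)* In **Section 4** we show that large random matrices become balanced after a bounded number of steps. This gives our main result, Theorem 4.1.

| Data | Assumption | Convergence to a sign matrix | Reference |
|---|---|---|---|
| deterministic | one balanced iterate | outside a null set | Theorem 3.1 |
| i.i.d. symmetric entries | $p/n\to\gamma\in(0,\infty)$ | probability $1-o(1)$ | Theorem 4.1 |
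| independent symmetric rows | $p\le 10^{-4}n$ | probability $\ge1-e^{-n/2000}$ | Theorem 4.2 |

**Remark 1.1 (Scope).** These results settle the convergence problem for large random inputs. We do not prove that almost every input of a fixed size converges to a sign matrix, and we give no upper bound on the number of iterations.

### 1.2. Notation

A correlation matrix is a positive semidefinite matrix with unit diagonal. Eigenvalues are listed as $\lambda_1\ge\lambda_2\ge\cdots$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_{\rm op}$ is the operator norm. The symbols $\mathsf E$, $\operatorname{Var}$ and $\operatorname{Cov}$ always refer to the uniform average over $i\in[n]$, while $\mathbb P$ refers to random data. "With high probability" means with probability tending to $1$ as $n\to\infty$.

### 1.3. Related work

*1.3.1. Iterated correlations.* Kruskal [Kr] proved convergence near a sign matrix; see [AH4] for corrected local estimates. Schwartz [Sc] analyzed iterated *covariances* by spectral methods, but the changing normalization in (1.1) obstructs that argument. Chen [Ch] described the loss of rank along the iteration. Global convergence was proved recently for $n=3$ by Alhajj Hassan [AH3], and for $n=4$ in [P4], where almost every limit is also shown to be a sign matrix. For larger $n$ the evidence is numerical. The experiments of [AH1, AH2] start from square matrices with independent entries uniform on $[-1,1]$, a model covered by Theorem 4.1.

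*1.3.2. Self-attention dynamics.* Our nested sign patterns resemble the nested convex hulls of [GLPR, Proposition 8.2]. The frozen tokens of Section 6.1 correspond to their rescaled tokens. Our volume estimate is loosely analogous to their Lemmas 7.2 and 7.6, where growing distances limit the number of exceptional tokens. We use the particle viewpoint of that paper, and none of its theorems.

*1.3.3. Other sources.* The comparison of extreme eigenvalues in Lemma 6.1 is modeled on the analysis of Tyler's scatter estimator [Ty, KT]. Deducing almost-everywhere convergence from volume growth is in the spirit of Rantzer [Ra]. Lemma 7.1 uses the classical count of linear dichotomies [Co]. Lemma 7.3 adapts the no-gaps delocalization argument of Rudelson and Vershynin [RV3].

## 2. Nested sign patterns and loss of rank

A correlation matrix $C$ defines the ellipsoid
$$
\mathcal E(C):=\{C^{1/2}w:\|w\|\le1\}=\big\{(\langle x_i,v\rangle)_{i\in[n]}:\|v\|\le1\big\}\subset\mathbb R^n .
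$$
The signs of an element of $\mathcal E(C)$ record how a hyperplane splits the tokens. We keep only the directions in which the tokens have appreciable extent:
$$
\mathcal S(C):=\big\{\operatorname{sign}f: f\in\mathcal E(C),\ \|f\|\ge\tfrac12\big\}\subset\{-1,0,1\}^n .
$$
This set is symmetric under negation.

**Definition 2.1.** The matrix $C$ is *balanced* if every element of $\mathcal S(C)$ has fewer than $4n/7$ positive entries.

The strength of the centering in (1.1) is measured by
$$
\theta(C):=\max\Big\{\frac{(\mathsf Ef)^2}{\mathsf E f^2}: f\in\operatorname{range}C,\ f\ne0\Big\}.
$$

**Theorem 2.2 (Balance persists).** *Suppose that $C_K$ is balanced.*

1. *For all $k\ge K$ we have $\mathcal S(C_{k+1})\subset\mathcal S(C_k)$. In particular, $C_k$ is balanced.*
2. *For all $k\ge K$ and $j\in[n]$ we have $\lambda_j(C_{k+1})\le\frac73\lambda_j(C_k)^2$.*
3. *There is $d\ge1$ such that every accumulation point $C$ of the orbit has rank $d$ and satisfies $\lambda_d(C)\ge\frac37$ and $\theta(C)\le\frac47-\frac1{7n}$.*
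4. *If $d=1$, then $C_k$ converges doubly exponentially fast to a sign matrix $ss^\top$, with $s\in\mathcal S(C_K)$.*

The proof is in Section 5.

## 3. Clustering toward two antipodal points

Higher ranks do occur. For instance, the vertices of a regular polygon form a fixed point of (1.2) of rank two. The next result shows that balanced orbits of this kind are exceptional.

**Theorem 3.1 (Balanced orbits split into two blocks).** *Let $n,p\ge3$. For Lebesgue-almost every $A\in\mathbb R^{n\times p}$ the following holds: if some iterate $C_K$ is balanced, then $C_k$ converges to a sign matrix $ss^\top$ with $s\in\mathcal S(C_K)$.*

The proof is in Section 6.

**Remark 3.2.** Conversely, suppose that $C_k\to ss^\top$ and that both blocks of $s$ have more than $3n/7$ elements. Then $\mathcal S(C_k)=\{\pm s\}$ for large $k$, so $C_k$ is balanced. Up to a null set, having a balanced iterate is therefore equivalent to converging to such a partition.

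## 4. Random data

For a generic square matrix $A$, the tokens of $C_0$ span a space of dimension $n-1$, and hyperplanes can split them very unevenly. However, the first iterations remove from $\mathcal S(C_k)$ every pattern that does not come from the top of the spectrum of $C_0$. For random data, the remaining patterns are nearly even.

**Theorem 4.1 (Convergence from random matrices).** *Let the entries of $A\in\mathbb R^{n\times p}$ be independent copies of a fixed subgaussian variable whose density is bounded and symmetric about some point. Suppose that $n\to\infty$ and $p/n\to\gamma\in(0,\infty)$, and fix $\varepsilon>0$. With high probability:*

1. *$C_k$ converges, as $k\to\infty$, to a sign matrix $ss^\top$ whose two blocks each have more than $3n/7$ elements;*
2. *$s=\operatorname{sign}u$ for a unit vector $u$ with $\langle u,C_0u\rangle\ge(1-\varepsilon)\lambda_1(C_0)$;*
3. *$\lambda_1(C_k)\le n^{\varepsilon}$ for all $k\le\log_2\log n$.*

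Point 2 says that CONCOR thresholds an approximate first principal component, as the analysis of iterated covariances in [Sc] suggests. A sign matrix has $\lambda_1=n$, so point 3 shows that the time needed to approach the limit tends to infinity with $n$.

When there are many more rows than columns, the entries within a row need not be independent.

**Theorem 4.2 (Tall matrices).** *Suppose that $3\le p\le10^{-4}n$ and that the rows of $A$ are independent, each with an even density on $\mathbb R^p$. Then $C_k$ converges to a sign matrix with probability at least $1-e^{-n/2000}$.*

Both theorems are proved in Section 7.

# Part 2. Proofs

## 5. Well-posedness and proof of Theorem 2.2

We first recall why the iteration is defined (see also [AH3]). A correlation matrix with a constant column equals $\mathbf 1\mathbf 1^\top$, so $F$ is defined at every other correlation matrix. If $F(C)=\mathbf 1\mathbf 1^\top$, the centered columns of $C$ are positive multiples of one vector $w\neq0$. Column $i$ is maximal at its $i$-th entry, so $w$ is constant, which is impossible. The orbit thus exists whenever $C_0$ is defined and differs from $\mathbf 1\mathbf 1^\top$. This holds for almost every $A$.

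The monotonicity comes from the following observation.

**Lemma 5.1.** *Suppose that $\|HCe_i\|\ge\sigma>0$ for all $i$. For every nonzero $f\in\mathcal E(F(C))$ there is $g\in\mathcal E(C)$ with $\operatorname{sign}g=\operatorname{sign}f$ and $\|g\|^2\ge\sigma\|f\|$. Moreover, $\lambda_j(F(C))\le\sigma^{-2}\lambda_j(C)^2$ for all $j$.*

*Proof.* Since $F(C)=(DCH)(DCH)^\top$, we can write $f=DCw$ with $\|w\|\le1$. The vector $h:=Cw=D^{-1}f$ has the signs of $f$, and $\|h\|\ge\sigma\|f\|$. Also,
$$\|C^{1/2}w\|^2=\langle w,h\rangle\le\|h\|.$$
Hence $g:=h/\|h\|^{1/2}$ belongs to $\mathcal E(C)$, and $\|g\|^2=\|h\|$. The last assertion follows from $CHC\preceq C^2$ and $\|D\|_{\rm op}\le\sigma^{-1}$. ∎

*Proof of Theorem 2.2.* Set $\theta_0:=\frac47-\frac1{7n}$. If $f$ has fewer than $4n/7$ entries of each sign, it has at most $\theta_0n$ of each. Applying Cauchy–Schwarz to its positive or negative part gives
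$$
(\mathsf Ef)^2\le\theta_0\,\mathsf Ef^2 . \tag{5.1}
$$

Let $C$ be balanced. The column $Ce_i$ lies in $\mathcal E(C)$ and has norm at least $1$, so (5.1) gives $\|HCe_i\|^2\ge\frac37$. Lemma 5.1, with $\sigma=\sqrt{3/7}>\frac12$, proves points 1 and 2 by induction.

By point 2, for each $j$ either $\lambda_j(C_k)\ge\frac37$ for all $k\geq K$, or $\lambda_j(C_k)\to0$ doubly exponentially fast. Let $d$ be the number of indices of the first kind. We have $d\ge1$ because $\lambda_1\ge1$. Every accumulation point $C$ has rank $d$ and $\lambda_d(C)\ge\frac37$.

If $u$ is a unit vector in the range of $C$, then $\sqrt{3/7}\,u\in\mathcal E(C)$. Along a subsequence, this vector is a limit of elements of $\mathcal E(C_k)$ of norm greater than $\frac12$. So $u$ has fewer than $4n/7$ entries of each sign, and (5.1) proves point 3.

If $d=1$, the accumulation points are sign matrices. These are finite in number and fixed by $F$. Hence $C_{k+1}-C_k\to0$ and the orbit converges. Write $C_k=ff^\top+R$ with $0\preceq R\preceq\lambda_2(C_k)I$. Then $1-\lambda_2(C_k)\le f_i^2\le1$ for all $i$. For large $k$, the matrix $C_k$ is therefore within $O(\lambda_2(C_k))$ of $ss^\top$, where $s=\operatorname{sign}f\in\mathcal S(C_k)\subset\mathcal S(C_K)$. ∎

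## 6. Proof of Theorem 3.1

Fix $d\ge2$. Constants in this section may depend on $n$, $p$ and $d$.

Let $\mathcal X_d\subset(\mathbb S^{d-1})^n$ be the set of configurations that span $\mathbb R^d$, and let $\mathcal M_d$ be the manifold of correlation matrices of rank $d$. The Gram map $\mathcal X_d\to\mathcal M_d$ is the quotient by the free action of $O(d)$. The group $GL_d$ acts on $\mathcal X_d$ by $M\cdot x=(Mx_i/\|Mx_i\|)_i$.

### 6.1. Freezing the tokens

By (1.2), a configuration stays in its $GL_d$-orbit as long as $\Sigma$ is invertible. We may therefore keep the tokens fixed and let the inner product evolve.

Fix $y\in\mathcal X_d$. For $G\succ0$, put $|y_i|_G:=\langle y_i,Gy_i\rangle^{1/2}$ and let $\mathsf C_y(G)$ be the Gram matrix of $G^{1/2}\cdot y$. Then (1.2) reads
$$
F\circ\mathsf C_y=\mathsf C_y\circ\Phi,\qquad \Phi(G):=G\operatorname{Cov}\Big(\frac{y_i}{|y_i|_G}\Big)G. \tag{6.1}
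$$

Call $G$ *admissible* if $\theta(\mathsf C_y(G))\le\frac47$. Equivalently, for every $v\in\mathbb R^d$,
$$
(\mathsf Ef)^2\le\tfrac43\operatorname{Var}f,\qquad\text{where } f_i=\langle v,y_i\rangle/|y_i|_G. \tag{6.2}
$$
In particular, $\Phi(G)\succ0$ for admissible $G$.

The map $\Phi$ is homogeneous of degree one, so we work in the space $\mathcal P$ of positive definite matrices modulo positive scalars. The transitive action of $GL_d$ on $\mathcal P$ preserves a smooth volume. It also preserves Hilbert's distance $\mathsf h(G_1,G_2)=\log(\mu_+/\mu_-)$, where $\mu_\pm$ are the extreme eigenvalues of $G_1^{-1}G_2$.

**Lemma 6.1.** *If $G_1$ and $G_2$ are admissible, then $\mathsf h(\Phi(G_1),\Phi(G_2))\ge\frac23\mathsf h(G_1,G_2)$. In particular, $\Phi$ is injective on the admissible part of $\mathcal P$.*

*Proof.* For $0<\rho\le1$ and real $a,c$, Cauchy–Schwarz gives
$$
(\rho a-c)^2=\big(\rho(a-c)-(1-\rho)c\big)^2\le(a-c)^2+\frac{1-\rho}{1+\rho}\,c^2 .
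$$
Moreover, $\frac{1-\rho}{1+\rho}\le\frac12\log\frac1\rho$. Let $f$ satisfy (6.2) and let $\rho\in(0,1]^n$. Taking $c=\mathsf Ef$ and averaging, we obtain
$$
\operatorname{Var}(\rho f)\le\operatorname{Var}(f)\,\exp\Big(\frac23\,\mathsf E\log\frac1\rho\Big). \tag{6.3}
$$

Choose $v\ne0$ with $G_2v=\mu_-G_1v$, and set
$$
f_i=\frac{\langle G_1v,y_i\rangle}{|y_i|_{G_1}},\qquad \rho_i=\frac{\sqrt{\mu_-}\,|y_i|_{G_1}}{|y_i|_{G_2}}\le1,\qquad \ell=\mathsf E\log\frac{|y_i|^2_{G_2}}{|y_i|^2_{G_1}} .
$$
Then $\langle v,\Phi(G_1)v\rangle=\operatorname{Var}f$ and $\langle v,\Phi(G_2)v\rangle=\mu_-\operatorname{Var}(\rho f)$. Let $\mu'_\pm$ be the extreme eigenvalues of $\Phi(G_1)^{-1}\Phi(G_2)$. By (6.3),
$$
\log\mu_-'\le\log\mu_-+\tfrac13(\ell-\log\mu_-).
$$
Exchanging $G_1$ and $G_2$ gives $\log\mu_+'\ge\log\mu_+-\frac13(\log\mu_+-\ell)$. Subtracting proves the lemma. ∎

This bound allows distances to decrease somewhat. Volumes, however, always increase.

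**Lemma 6.2.** *At every admissible point, the Jacobian of $\Phi$ with respect to the invariant volume of $\mathcal P$ is at least $\varrho:=(256/243)^{1/4}>1$.*

*Proof.* Formula (6.1) is compatible with linear changes of coordinates and with positive rescalings of the $y_i$. We may thus assume that $G=I$ and that $y_i=x_i$ are unit vectors.

Put $\bar x=\mathsf Ex_i$, $\tilde x_i=x_i-\bar x$, and $u\odot w=\frac12(uw^\top+wu^\top)$. For a symmetric matrix $B$, let $b_i=\langle x_i,Bx_i\rangle$ and
$$
\mathcal L B=B\Sigma+\Sigma B,\qquad \mathcal RB=\mathsf E[b_i\,x_i\odot\tilde x_i],\qquad \mathcal T=\mathcal L^{-1}\mathcal R .
$$
Differentiating (6.1) gives $\mathrm d\Phi_I=\mathcal L-\mathcal R$. After moving $\Phi(I)=\Sigma$ back to $I$, the differential becomes
$$
JB=\Sigma^{-1/2}\,\mathcal L(B-\mathcal TB)\,\Sigma^{-1/2}.
$$
We have $\mathcal TI=\frac12I$ and $JI=I$, so the Jacobian on $\mathcal P$ equals $|\det J|$.

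The operator $B\mapsto\Sigma^{-1/2}(\mathcal LB)\Sigma^{-1/2}$ has eigenvalues $(\lambda_a+\lambda_b)/\sqrt{\lambda_a\lambda_b}\ge2$ for $a\le b$, where $\lambda_a=\lambda_a(\Sigma)$. Let $\tau_j\in\mathbb C$ be the eigenvalues of $\mathcal T$ on symmetric matrices modulo $\mathbb RI$. Then
$$
|\det J|\ge2^{d(d+1)/2-1}\prod_j|1-\tau_j|. \tag{6.4}
$$

**Step 1. Each $\tau_j$ has modulus at most $\frac23$.** Let $v$ be a top eigenvector of $\mathcal TB$, and set $f_i=\langle x_i,v\rangle$ and $\beta=\lambda_1(B)$. We have $b_i\le\beta$ and $f_i(f_i-\mathsf Ef)\ge-\frac14(\mathsf Ef)^2$. Therefore
$$
2\lambda_1(\mathcal TB)\operatorname{Var}f=\langle v,(\mathcal RB)v\rangle=\mathsf E\big[b\,f(f-\mathsf Ef)\big]\le\beta\operatorname{Var}f+\tfrac14(\mathsf Ef)^2(\beta-\mathsf Eb).
$$
By (6.2), this gives $2\lambda_1(\mathcal TB)\le\beta+\frac13(\beta-\mathsf Eb)$. Adding the same inequality for $-B$ yields
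$$
(\lambda_1-\lambda_d)(\mathcal TB)\le\tfrac23(\lambda_1-\lambda_d)(B).
$$
Since $\lambda_1-\lambda_d$ is a norm on the quotient, $|\tau_j|\le\frac23$.

**Step 2. The sum of the moduli.** Equip the symmetric matrices with the Euclidean norm $\|B\|_{\mathcal L}^2=\operatorname{tr}(B\,\mathcal LB)=2\|\Sigma^{1/2}B\|^2$. For a unit vector $x$ and any $w$,
$$
|\langle x,Bw\rangle|\le2^{-1/2}\|\Sigma^{-1/2}w\|\,\|B\|_{\mathcal L}.
$$
Thus $B\mapsto b_i$ has norm at most $2^{-1/2}\|\Sigma^{-1/2}x_i\|$. By duality, we also have $\|\mathcal L^{-1}(x_i\odot\tilde x_i)\|_{\mathcal L}\le2^{-1/2}\|\Sigma^{-1/2}\tilde x_i\|$.

The operator $\mathcal T$ is the average of the rank-one operators formed from these two objects. Its nuclear norm is therefore at most
$$
\frac12\Big(\mathsf E\|\Sigma^{-1/2}x_i\|^2\;\mathsf E\|\Sigma^{-1/2}\tilde x_i\|^2\Big)^{1/2}=\frac12\sqrt{\big(d+\langle\bar x,\Sigma^{-1}\bar x\rangle\big)d}\le\frac d2+\frac13 .
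$$
Here we used $\langle\bar x,\Sigma^{-1}\bar x\rangle\le\frac43$, which is (6.2). The nuclear norm dominates the sum of the moduli of the eigenvalues. Removing the eigenvalue $\frac12$ leaves $\sum_j|\tau_j|\le(3d-1)/6$.

**Step 3. Conclusion.** By convexity, $1-t\ge3^{-3t/2}$ on $[0,\frac23]$. Hence (6.4) gives
$$|\det J|\ge2^{d(d+1)/2-1}\,3^{-(3d-1)/4}.$$
The right-hand side equals $\varrho$ for $d=2$ and increases with $d$. ∎

**Corollary 6.3.** *If $C\in\mathcal M_d$ and $\theta(C)\le\frac47$, then $F$ restricts to a local diffeomorphism of $\mathcal M_d$ at $C$.*

*Proof.* Write $C=\mathsf C_y(I)$. Near $y$, the map $F$ lifts to $x\mapsto\Sigma(x)^{1/2}\cdot x$. The differential of this lift differs from that of the fixed diffeomorphism $x\mapsto\Sigma(y)^{1/2}\cdot x$ by a map with values tangent to the $GL_d$-orbit. That diffeomorphism preserves the orbit. So a vector whose image is tangent to the $O(d)$-orbit must itself be tangent to the $GL_d$-orbit. In other words, $\ker \mathrm dF_C\subset\operatorname{im}(\mathrm d\mathsf C_y)_I$.

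The map $\mathsf C_y$ has constant rank, because $M\mapsto M\cdot y$ does and $O(d)$ acts freely. By (6.1) and Lemma 6.2, $\mathrm dF_C$ maps $\operatorname{im}(\mathrm d\mathsf C_y)_I$ onto $\operatorname{im}(\mathrm d\mathsf C_y)_{\Phi(I)}$. These two spaces have the same dimension, so the kernel is trivial. ∎

### 6.2. Few orbits keep rank $d$

Consider the compact sets
$$
\mathcal K:=\Big\{C\in\mathcal M_d:\lambda_d(C)\ge\tfrac14,\ \theta(C)\le\tfrac47\Big\},\qquad \mathcal Z_k:=\big\{C: C,F(C),\dots,F^k(C)\in\mathcal K\big\}.
$$
Volume on $\mathcal M_d$ means Hausdorff measure of dimension $\dim\mathcal M_d$.

**Proposition 6.4.** *As $k\to\infty$, $\operatorname{vol}(\mathcal Z_k)=O(k^{d-1}\varrho^{-k})$.*

*Proof.* Let $\mathcal O\subset\mathcal P$ be the unit Hilbert ball around $I$. Fix $y\in\mathcal X_d$ and set $\mathcal O_k=\{G\in\mathcal O:\mathsf C_y(G)\in\mathcal Z_k\}$. Lemmas 6.1 and 6.2 give
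$$
\operatorname{vol}\Phi^k(\mathcal O_k)\ge\varrho^k\operatorname{vol}\mathcal O_k. \tag{6.5}
$$
We bound the left-hand side uniformly in $y$.

If $\mathsf C_y(G)\in\mathcal K$, the covariance of $G^{1/2}\cdot y$ lies between $\frac3{28n}I$ and $I$. Hence $\mathsf h(G,\Phi(G))=O(1)$, and $\Phi^k(\mathcal O_k)$ lies within distance $O(k)$ of $I$.

Next, let $C=\mathsf C_y(G)\in\mathcal K$. By the Cauchy–Binet formula, the principal $d\times d$ minors of $C$ add up to $\lambda_1\cdots\lambda_d\ge4^{-d}$. Some principal submatrix $C_{SS}$ with $|S|=d$ therefore has condition number $O(1)$. This submatrix represents $G$ in the basis $(y_i/|y_i|_G)_{i\in S}$. So $G$ is within distance $O(1)$ of the set of forms that are diagonal in the basis $(y_i)_{i\in S}$.

There are at most $\binom nd$ such sets of diagonal forms. Each is isometric to $\mathbb R^d/\mathbb R\mathbf 1$ with the norm $\max-\min$. It follows that $\Phi^k(\mathcal O_k)$ is covered by $O(k^{d-1})$ Hilbert balls of a fixed radius, all of which have the same volume. By (6.5), $\operatorname{vol}\mathcal O_k=O(k^{d-1}\varrho^{-k})$.

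Now integrate over $y\in\mathcal X_d$. The diffeomorphisms $y\mapsto G^{1/2}\cdot y$, for $G\in\mathcal O$, have uniformly bounded Jacobians. For each such $G$, the set $\{y:\mathsf C_y(G)\in\mathcal Z_k\}$ thus has measure at least a constant times $\operatorname{vol}\mathcal Z_k$. Fubini's theorem concludes the proof. ∎

### 6.3. Returning to the full dynamics

An orbit from Theorem 2.2 generally reaches $\mathcal M_d$ only in the limit, so Proposition 6.4 does not apply to it directly. Put $q:=\min(n,p)-1$.

**Lemma 6.5.** *Let $k\ge1$ and let $\mathcal N\subset\mathcal M_q$ be a null set. Then $C_k\in\mathcal M_q\setminus\mathcal N$ for almost every $A$.*

*Proof.* Let $a\ge2$ and $b=\min(a,n-1)$. Remove from $(\mathbb S^{a-1})^n$ the configurations whose tokens all coincide. They have codimension $(n-1)(a-1)\ge2$, so the remaining manifold is connected. On it, the map $x\mapsto F(\operatorname{Gram}x)$ is analytic, and its values have rank at most $b$.

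There is a configuration with mean zero that spans a $b$-dimensional subspace. According to the parity of $n-b$, start from a regular simplex in $\mathbb R^b$, or from a regular simplex in $\mathbb R^{b-1}$ together with $\pm e_b$, and add antipodal pairs. By Corollary 6.3, the value at this configuration has rank $b$, and the differential there is onto the tangent space of $\mathcal M_b$.

By analyticity, both properties hold on an open set of full measure, and submersions pull null sets back to null sets. Apply this first with $a=p-1$, to the centered and normalized rows of $A$. Then apply it repeatedly with $a=q$. ∎

*Proof of Theorem 3.1.* Fix $2\le d\le q$. Let $\mathcal K_0\subset\mathcal M_d$ be the compact set defined by the inequalities in Theorem 2.2(3). It lies in the interior of $\mathcal K$ relative to $\mathcal M_d$.

Let $\mathcal B$ be the set of $C\in\mathcal M_q$ whose whole orbit stays within distance $\eta$ of $\mathcal K_0$. By Theorem 2.2 and Lemma 6.5, it suffices to show that $\mathcal B$ is null in $\mathcal M_q$ for some $\eta>0$.

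**Step 1. Coordinates near $\mathcal M_d$.** Formula (1.1) defines a smooth map near $\mathcal K$ in the affine space of symmetric matrices with unit diagonal. For $C$ near $\mathcal M_d$, define $\pi(C)\in\mathcal M_d$ by keeping the $d$ largest eigenvalues and then rescaling to a unit diagonal. The map $\pi$ is a smooth retraction. Put $\nu(C):=C-\pi(C)$. We use the following estimates, whose proof comes last.

**Claim 1.** *There are $L\ge2$ and $\delta\in(0,\frac12)$ such that $F$ is $L$-Lipschitz on the $\delta$-neighborhood of $\mathcal K$, and such that for all $C,C'$ in this neighborhood:*

- *(a) $\|\nu(FC)\|\le L\|\nu(C)\|^2$;*
- *(b) $\|\nu(FC)-\nu(FC')\|\le L\big(\|\nu(C)\|+\|\nu(C')\|\big)\|C-C'\|$;*
- *(c) if $\|C-C'\|\le\delta$ and*
$$\|\nu(C)-\nu(C')\|\le\delta\|C-C'\|, \tag{6.6}$$
*then $\|FC-FC'\|\ge L^{-1}\|C-C'\|$.*

**Step 2. Slicing.** For $Q\in\mathcal M_d$ and $Z\in\mathbb R^{n\times(q-d)}$, let $\iota_Z(Q)$ be the matrix $Q+ZZ^\top$ rescaled to a unit diagonal. In terms of tokens, this is the map $(x_i,z_i)\mapsto(x_i,z_i)/\sqrt{1+\|z_i\|^2}$, which is a diffeomorphism onto an open subset of $(\mathbb S^{q-1})^n$. Hence $(Q,Z)\mapsto\iota_Z(Q)$ is a submersion into $\mathcal M_q$ wherever its value has rank $q$.

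As $Z\to0$, the affine map $\iota_Z$ tends to the identity. Since $\nu$ vanishes on $\mathcal K$, there is $\zeta>0$ with the following property. For $\|Z\|<\zeta$, the map $\iota_Z$ is $2$-bi-Lipschitz, and any two points of $\iota_Z(\mathcal K)$ satisfy (6.6).

If $\eta$ is small, every $C\in\mathcal B$ equals $\iota_Z(\pi(C))$ for some $\|Z\|<\zeta$, with $\pi(C)$ in the interior of $\mathcal K$. By Fubini's theorem, it is enough to show that
$$\mathcal B_Z:=\{Q\in\mathcal K:\iota_Z(Q)\in\mathcal B\}$$
is null for each such $Z$. We also take $\eta$ so small that $\eta<\delta/2$, that $\|\nu\|\le\delta/(2L^2)$ within distance $\eta$ of $\mathcal K_0$, and that the points of $\mathcal M_d$ within distance $2\eta$ of $\mathcal K_0$ belong to $\mathcal K$.

**Step 3. The first $j$ iterations lose at most exponential volume.** Set $\Lambda_j:=\pi\circ F^j\circ\iota_Z$. Let $Q,Q'\in\mathcal B_Z$ satisfy $\|Q-Q'\|\le\frac12\delta L^{-j}$. The orbits of $\iota_Z(Q)$ and $\iota_Z(Q')$ then stay $\delta$-close up to time $j$.

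If (6.6) holds for a pair $C,C'$ along these two orbits, then (b) and (c) give
$$
\|\nu(FC)-\nu(FC')\|\le\frac\delta L\|C-C'\|\le\delta\|FC-FC'\|.
$$
So (6.6) persists up to time $j$. Applying (c) at each step, we find
$$\|\Lambda_jQ-\Lambda_jQ'\|\ge\tfrac14L^{-j}\|Q-Q'\|.$$
The set $\mathcal K$ is covered by $e^{O(j)}$ sets of diameter $\frac12\delta L^{-j}$. Consequently,
$$
\operatorname{vol}\mathcal B_Z\le e^{O(j)}\operatorname{vol}\Lambda_j(\mathcal B_Z). \tag{6.7}
$$

**Step 4. Conclusion.** Let $Q\in\mathcal B_Z$ and $C=F^j(\iota_ZQ)$. By (a), $\|C-\Lambda_jQ\|\le2^{-2^j}$. For large $j$ we have $L^{j^2}2^{-2^j}<\eta$. By induction, the orbit of $\Lambda_jQ$ then stays $\eta$-close to that of $C$ for $j^2$ steps. Since $F(\mathcal K)\subset\mathcal M_d$, it stays in $\mathcal K$ during that time. Thus $\Lambda_j(\mathcal B_Z)\subset\mathcal Z_{j^2}$. Proposition 6.4 and (6.7) now give
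$$
\operatorname{vol}\mathcal B_Z\le e^{O(j)}\varrho^{-j^2},
$$
which tends to $0$ as $j\to\infty$. ∎

*Proof of Claim 1.* The Lipschitz bound follows from smoothness and compactness.

The $(d+1)$-th singular value of $C$ is at most $\|\nu(C)\|$. The matrix $FC=DCHCD$ is positive semidefinite, so $\|\nu(FC)\|=O(\lambda_{d+1}(FC))=O(\|\nu(C)\|^2)$. This proves (a).

It follows that the differential of $\nu\circ F$ vanishes on $\mathcal M_d$ near $\mathcal K$, and is $O(\|\nu\|)$ nearby. If $\|C-C'\|\le\|\nu(C)\|+\|\nu(C')\|$, integrating along the segment from $C$ to $C'$ gives (b). Otherwise, (b) follows from (a) and the triangle inequality.

Suppose that (c) fails along sequences with $\delta\to0$ and $L\to\infty$. The unit secants $(C-C')/\|C-C'\|$ then accumulate at a unit vector $\xi$, based at a point of $\mathcal K$, with $\mathrm d\nu(\xi)=0$ and $\mathrm dF(\xi)=0$. The first identity says that $\xi=\mathrm d\pi(\xi)$ is tangent to $\mathcal M_d$. The second then contradicts Corollary 6.3. ∎

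## 7. Proofs of Theorems 4.1 and 4.2

In both theorems the law of $A$ has a density. By Theorem 3.1, convergence follows once we exhibit a balanced iterate.

### 7.1. Symmetric subspaces and Theorem 4.2

**Lemma 7.1.** *Let $\mathcal U\subset\mathbb R^n$ be a random subspace whose law is invariant under sign changes of the coordinates. The probability that $\dim\mathcal U\le10^{-4}n$ and some vector of $\mathcal U$ has more than $0.53n$ positive entries is at most $e^{-n/2000}$.*

*Proof.* We may fix $\mathcal U$, of dimension $1\le r\le10^{-4}n$, and apply independent uniform signs to the coordinates. The coordinate hyperplanes that do not contain $\mathcal U$ cut it into at most
$$\sum_{j\le r}\binom nj\le(en/r)^r\le e^{0.0011n}$$
open chambers. Positive entries stay positive under small perturbations, so it suffices to test one vector per chamber. By Hoeffding's inequality, each has more than $0.53n$ positive entries with probability at most $e^{-0.0018n}$. A union bound concludes the proof. ∎

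*Proof of Theorem 4.2.* The range of $C_0$ has dimension at most $p$, and its law is invariant under sign changes. It contains $\mathcal E(C_0)$. By Lemma 7.1, $C_0$ is balanced with the stated probability. ∎

### 7.2. The first iterations

We now work under the assumptions of Theorem 4.1. Translating and scaling the entries does not change $C_0$, so we take them symmetric about $0$ and of variance $1$. Let $H_p$ be the $p\times p$ centering matrix, and set
$$
Y:=p^{-1/2}AH_p,\qquad W:=YY^\top .
$$
The matrix $C_0$ is $W$ rescaled to a unit diagonal. The law of $W$ is invariant under conjugation by diagonal sign matrices.

We use three known facts, in which $\xi$ denotes a row of $A$.

- **(F1)** [MP, YBK] The empirical spectral distribution of $AA^\top/p$ converges weakly, in probability, to a Marchenko–Pastur law $\mu$ of mean $1$. The right endpoint of its support is $\lambda_+=(1+\gamma^{-1/2})^2$, which is not an atom. Moreover, $\|AA^\top/p\|_{\rm op}\to\lambda_+$ in probability.
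- **(F2)** [RV1] There is $c>0$ such that, for every deterministic matrix $M$ and every $t>0$,
$$\mathbb P\big(|\langle\xi,M\xi\rangle-\operatorname{tr}M|>t\big)\le2\exp\big(-c\min(t^2/\|M\|^2,\ t/\|M\|_{\rm op})\big).$$
- **(F3)** [RV2] If the density of the entries is at most $\kappa$, then for every unit vector $v$ the density of $\langle\xi,v\rangle$ is at most $\sqrt2\kappa$.

Fact (F1) also holds for $W$, since $AA^\top/p-W$ is positive semidefinite of rank at most one. We write $m_t:=\int x^t\,\mathrm d\mu$, so that $m_1=1$ and $m_t^{1/t}\to\lambda_+$.

**Lemma 7.2.** *In probability, $\|C_0-W\|_{\rm op}\to0$. Moreover, for each fixed $k\ge0$ and with $t=2^k$,*
$$
\max_i\Big|\|HC_ke_i\|^2-\frac{m_{2t}}{m_t^2}\Big|\longrightarrow0\quad\text{in probability}.
$$

*Proof.* **Step 1. Diagonal entries of powers of $W$.** Let $Y_i$ be row $i$ of $Y$, and let $Y_{-i}$ be $Y$ without that row. For $a>0$, the Schur complement formula gives
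$$
\big((W+a)^{-1}\big)_{ii}=\frac1{a\big(1+\langle Y_i,(Y_{-i}^\top Y_{-i}+a)^{-1}Y_i\rangle\big)} .
$$
By (F2) and a union bound, the quadratic form here equals $p^{-1}\operatorname{tr}\big(H_p(Y_{-i}^\top Y_{-i}+a)^{-1}\big)+o(1)$, uniformly in $i$. Restoring row $i$ changes this normalized trace by at most $1/(ap)$.

The diagonal entries of $(W+a)^{-1}$ are thus asymptotically equal. By (F1), their average tends to $\int(x+a)^{-1}\mathrm d\mu$. The functions $(x+a)^{-1}$ span a dense subspace of $C([0,\lambda_++1])$, so for each fixed $\ell$,
$$
\max_i|(W^\ell)_{ii}-m_\ell|\to0 \quad\text{in probability}. \tag{7.1}
$$
The case $\ell=1$ gives $\|C_0-W\|_{\rm op}\to0$.

**Step 2. The centering terms.** By sign invariance, $\|W^\ell\mathbf 1\|_\infty$ has the same law as $\|W^\ell s\|_\infty$, where $s$ is an independent uniform sign vector. By Hoeffding's inequality, this is $O(\sqrt{\log n})$ with high probability.

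Put $\Pi=\frac1n\mathbf 1\mathbf 1^\top$. Call a sequence of random matrices *negligible* if it is the sum of a term tending to $0$ in operator norm and a fixed number of terms $c\,W^a\Pi W^b$. Here $a,b\ge0$ are fixed integers, and the scalars $c$ are bounded in probability. By the previous paragraph, the diagonal of a negligible sequence tends to $0$ uniformly. Its product with $W$ is negligible. So is its product with another negligible sequence, because $\Pi W^\ell\Pi$ is a bounded multiple of $\Pi$.

Suppose that $C_k-W^t/m_t$ is negligible, as it is for $k=0$. Since $H=I-\Pi$, the difference $C_kHC_k-W^{2t}/m_t^2$ is negligible too. Together with (7.1), this proves the assertion for $k$. It also shows that the normalizing matrix $D$ is asymptotically scalar, so $C_{k+1}-W^{2t}/m_{2t}$ is negligible. The lemma follows by induction. ∎

### 7.3. Signs at the top of the spectrum

**Lemma 7.3.** *There is $\varepsilon_*>0$ such that, with high probability, every unit vector $u$ with $\langle u,Wu\rangle\ge\lambda_+-\varepsilon_*$ has fewer than $0.57n$ positive entries.*

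*Proof.* Let $r=\lfloor n\min(10^{-4},\gamma/2)\rfloor$. By (F1), there is $\omega>0$ such that $\lambda_{r+1}(W)\le\lambda_+-\omega$ with high probability. Let $\mathcal U$ be the span of the eigenvectors of $W$ with eigenvalue above $\lambda_+-\omega$. By Lemma 7.1, with high probability every vector of $\mathcal U$ has at most $0.53n$ positive entries. It remains to show that few signs change when an approximate eigenvector is projected onto $\mathcal U$.

**Step 1. A lower bound on submatrices.** We regard $Y$ as a map defined on $\mathbf 1_p^\perp$, where it agrees with $p^{-1/2}A$. For $S\subset[n]$ with $|S|=\lceil0.04n\rceil$, let $Y_S$ consist of the rows indexed by $S$. Let $\mathcal V_S\subset\mathbf 1_p^\perp$ be the span of the top $r$ right singular vectors of $Y_{S^c}$. This space is independent of $Y_S$.

For a fixed unit vector $v\in\mathbf 1_p^\perp$, (F3) and the formula for the volume of a Euclidean ball give
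$$\mathbb P(\|Y_Sv\|\le2\alpha)\le(c_1\alpha)^{|S|},$$
with $c_1$ independent of $n$ and $\alpha$. Put $c_2=\sqrt{\lambda_+}+1$, so that $\|Y\|_{\rm op}\le c_2$ with high probability. The unit sphere of $\mathcal V_S$ has an $(\alpha/c_2)$-net with at most $(3c_2/\alpha)^r$ points. For a sufficiently small fixed $\alpha>0$,
$$
2^n(3c_2/\alpha)^r(c_1\alpha)^{0.04n}\to0 .
$$
Hence, with high probability,
$$
\|Y_Sv\|\ge\alpha\|v\|\qquad\text{for all such }S\text{ and all }v\in\mathcal V_S. \tag{7.2}
$$

**Step 2. Conclusion.** We work on the preceding events and on the event $\|W\|_{\rm op}\le\lambda_++\varepsilon_*$. The implied constants below do not depend on $n$ or on the small number $\varepsilon_*$.

Suppose that $u$ violates the statement. The positive semidefinite matrix $(\lambda_++\varepsilon_*)I-W$ has quadratic form at most $2\varepsilon_*$ at $u$. Writing $u'$ for the projection of $u$ onto $\mathcal U$, we deduce
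$$
\|u-u'\|=O(\sqrt{\varepsilon_*}),\qquad \|Wu-\lambda_+u\|=O(\sqrt{\varepsilon_*}).
$$
There is a set $S$ of size $\lceil0.04n\rceil$ on which $u_i>0\ge u_i'$. For this set, $\|u_S\|\le\|u-u'\|$.

Let $w=Y^\top u/\|Y^\top u\|$. We have $\|Y^\top u\|^2\ge\lambda_+-\varepsilon_*\ge1$, and so
$$\|Y_Sw\|\le\|(Wu)_S\|=O(\sqrt{\varepsilon_*}).$$
Also $\|Yw\|\ge\langle u,Yw\rangle=\|Y^\top u\|$, whence $\|Y_{S^c}w\|^2\ge\lambda_+-O(\varepsilon_*)$.

Deleting rows does not increase singular values. The squared singular values of $Y_{S^c}$ are thus at most $\lambda_++\varepsilon_*$, and at most $\lambda_+-\omega$ beyond the first $r$. It follows that $\operatorname{dist}(w,\mathcal V_S)=O(\sqrt{\varepsilon_*})$. By (7.2), $\|Y_Sw\|\ge\alpha-O(\sqrt{\varepsilon_*})$. The two bounds on $\|Y_Sw\|$ are incompatible when $\varepsilon_*$ is small. ∎

### 7.4. Concluding the proof of Theorem 4.1

We may assume that $\varepsilon\le\varepsilon_*$. Choose $K$, independent of $n$, such that $T=2^K$ satisfies
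$$
(m_T/4)^{1/T}>\lambda_+-\varepsilon/2,\qquad 3\lambda_+^T/m_T\le e^{\varepsilon T}.
$$
All statements below hold with high probability.

Let $f_K\in\mathcal E(C_K)$ have norm at least $\frac12$. Applying Lemma 5.1 repeatedly, with the bounds of Lemma 7.2, we obtain vectors $f_k\in\mathcal E(C_k)$ for $k=K-1,\dots,0$. They all have the signs of $f_K$ and, with $t=2^k$, they satisfy
$$
m_t\|f_k\|^2\ge(1-o(1))\big(m_{2t}\|f_{k+1}\|^2\big)^{1/2}.
$$
The error term does not depend on $f_K$. Chaining these inequalities gives $\|f_0\|^2\ge\lambda_+-\varepsilon/2$.

Since $f_0f_0^\top\preceq C_0$, the unit vector $u=f_0/\|f_0\|$ satisfies
$$
\langle u,C_0u\rangle\ge\lambda_+-\varepsilon/2 . \tag{7.3}
$$
Hence $\langle u,Wu\rangle\ge\lambda_+-\varepsilon$. By Lemma 7.3, $f_K$ has fewer than $0.57n<4n/7$ positive entries. Thus $C_K$ is balanced, and Theorem 3.1 proves point 1.

The limiting vector $s$ belongs to $\mathcal S(C_K)$. Point 2 therefore follows from (7.3), since $\lambda_1(C_0)\to\lambda_+>1$.

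Finally, Lemmas 5.1 and 7.2 give $\lambda_1(C_k)\le\lambda_+^t/m_t+o(1)$ for $k\le K$, where $t=2^k$. In particular, $\frac73\lambda_1(C_K)\le e^{\varepsilon T}$. Theorem 2.2(2) then yields $\lambda_1(C_k)\le e^{\varepsilon2^k}$ for all $k\ge K$, which proves point 3. ∎

# Part 3. Discussion and open questions

## 8. Outlook

### 8.1. Beyond balanced orbits

We expect that, for every $n$, almost every input converges to a sign matrix. This is known for $n=4$ [P4]. The constant $4/7$ comes from the case $d=2$ of Lemma 6.2, and all that random data require is that it exceed $1/2$. Treating very uneven blocks would require a substitute for Lemma 6.1 when the mean of the tokens is large compared with their spread.

### 8.2. The number of iterations

The lower bound in Theorem 4.1 is unlikely to be sharp. Heuristically, $C_k$ behaves like $W^{2^k}$ until its effective rank becomes bounded, and the top eigenvalues of $W$ are about $n^{-2/3}$ apart. This suggests that the blocks form after roughly $\frac23\log_2n$ steps. We have not proved this.

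### 8.3. Discrete data

Theorem 2.2 applies to every input, including adjacency matrices of networks. The exceptional null set in Theorem 3.1, however, could contain such matrices. An analogue of Theorem 4.1 for random graphs would need a quantitative version of Section 6.

## References

[AH1] I. Alhajj Hassan, *Empirical laws for iterated correlation matrices*, arXiv:2512.15421.

[AH2] I. Alhajj Hassan, *Finite-step bounds for iterated correlation matrices*, arXiv:2604.14071.

[AH3] I. Alhajj Hassan, *Fixed points, stability, basin geometry, and global convergence of the $3\times3$ correlation map*, arXiv:2608.03404.

[AH4] I. Alhajj Hassan, *Local quadratic convergence of iterated correlation matrices: bounds and counterexamples*, arXiv:2610.24592.

[BBA] R. L. Breiger, S. A. Boorman and P. Arabie, *An algorithm for clustering relational data with applications to social network analysis and comparison with multidimensional scaling*, J. Math. Psych. 12 (1975).

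[Ch] C.-H. Chen, *Generalized association plots: information visualization via iteratively generated correlation matrices*, Statist. Sinica 12 (2002).

[Co] T. M. Cover, *Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition*, IEEE Trans. Electron. Comput. 14 (1965).

[GLPR] B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet, *The emergence of clusters in self-attention dynamics*, NeurIPS 2023; arXiv:2305.05465.

[Kr] J. B. Kruskal, *A theorem about CONCOR*, technical report, Bell Laboratories, 1978.

[KT] J. T. Kent and D. E. Tyler, *Maximum likelihood estimation for the wrapped Cauchy distribution*, J. Appl. Stat. 15 (1988).

[McQ] L. L. McQuitty, *Multiple clusters, types, and dimensions from iterative intercolumnar correlational analysis*, Multivariate Behav. Res. 3 (1968).

[MP] V. A. Marchenko and L. A. Pastur, *Distribution of eigenvalues for some sets of random matrices*, Mat. Sb. 72 (1967).

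[P4] *Global convergence of the Pearson correlation map in order four*, arXiv:2612.30911.

[Ra] A. Rantzer, *A dual to Lyapunov's stability theorem*, Systems Control Lett. 42 (2001).

[RV1] M. Rudelson and R. Vershynin, *Hanson–Wright inequality and sub-gaussian concentration*, Electron. Commun. Probab. 18 (2013).

[RV2] M. Rudelson and R. Vershynin, *Small ball probabilities for linear images of high-dimensional distributions*, Int. Math. Res. Not. (2015).

[RV3] M. Rudelson and R. Vershynin, *No-gaps delocalization for general random matrices*, Geom. Funct. Anal. 26 (2016).

[Sc] J. E. Schwartz, *An examination of CONCOR and related methods for blocking sociometric data*, Sociological Methodology 8 (1977).

[Ty] D. E. Tyler, *A distribution-free M-estimator of multivariate scatter*, Ann. Statist. 15 (1987).

[YBK] Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah, *On the limit of the largest eigenvalue of the large dimensional sample covariance matrix*, Probab. Theory Related Fields 78 (1988).
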